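# ORACLE DENOISING OF PIECEWISE CONSTANT SIGNALS WITH A CONVEX COST, DOWN TO THE OPTIMAL ORDER OF JUMP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-convex penalties that keep the cost convex are used to reduce the bias of the fused lasso. We ask when they can remove it, so that the minimizer equals the oracle least squares estimate with high probability. For Gaussian noise of known level $\sigma$ and $0<\alpha\le 1/2$, we construct a penalty with a $(1-\alpha)$-strongly convex denoising cost. For $N$ samples forming $s$ segments of length at least $L$, it returns the oracle estimate once the jumps and non-zero levels exceed a constant times $(\sigma/\alpha)\sqrt{\log (2s)+(\log N)/L}$. No penalty with this degree of convexity does better in order, provided $s$ is large, $L\le\sqrt N$ and $s(L+1)\le N$. On every connected graph of bounded degree, the worst-case threshold is of order $(\sigma/\alpha)\sqrt{\log N}$, and the construction attains it. For inverse problems with a restricted isometry property, the cost need not be convex. However, under the same jump conditions and a bound on the number of jumps, the oracle estimate is, with high probability, its only stationary point.

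***Index Terms***— Fused lasso, convex non-convex regularization, oracle property, change points, compressed sensing.

## 1. INTRODUCTION

Consider a signal $\theta\in\mathbb R^N$ that is constant on a few segments and vanishes on some of them. From $y=\theta+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I)$, we form the estimate

$$\hat x=\operatorname*{argmin}_x\ \tfrac12\|y-x\|^2+R(x). \tag{1}$$

The fused lasso [20] takes $R(x)=\lambda_1\|Dx\|_1+\lambda_2\|x\|_1$, where $D$ computes first differences. Both terms shrink the estimate. Bayram, Chen and Selesnick [1] made the second term non-convex while retaining a convex cost and the two-step solver of [9]. They closed by pointing to the remaining bias of the TV term, and to problems more general than denoising. Non-convex replacements for the TV term were then proposed in [13, 17, 18, 19], following an idea that goes back to [2, 14].

The ideal behind these proposals is the *oracle estimate* $x^\circ$, in the sense of [7]. It equals the sample mean on each non-zero segment of $\theta$ and vanishes elsewhere, so it has no bias. The requirement on the penalty in [1] is that $R+\frac\alpha2\|\cdot\|^2$ be convex for some $\alpha<1$. We call such an $R$ *$\alpha$-weakly convex*. In that case (1) is strongly convex, and $y\mapsto\hat x$ is Lipschitz with constant $1/(1-\alpha)$.

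This raises a basic question. Can such a penalty give $\hat x=x^\circ$, and how large do the jumps have to be? For $s$ segments of length at least $L$, we show that the critical size of the jumps and non-zero levels is

$$\Delta\asymp\frac\sigma\alpha\sqrt{\log s+\frac{\log N}{L}}, \tag{2}$$

when $s$ exceeds an absolute constant, $L\le\sqrt N$ and $s(L+1)\le N$. So any fixed amount of non-convexity is enough, whereas a convex penalty ($\alpha=0$) fails at every jump size. A single explicit penalty, which does not depend on $s$ or $L$, attains (2). In contrast, we show that the penalties of [1, 17, 18, 19] need $\Delta\gtrsim\sigma\sqrt N$ to handle all signals with at most two segments. For these signals ours needs $\sigma\sqrt{\log N}$, at fixed $\alpha$.

The construction applies on any connected graph, and the denoised signal can be approximated in polynomial time. It also has a risk bound that needs no condition on the jumps. Finally, it extends to underdetermined inverse problems with a restricted isometry property.

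**Related work.** Change point recovery by a convex non-convex cost was studied in [13]. The $\ell_0$ (Potts) estimator and its variants locate change points under conditions similar to (2), without the factor $1/\alpha$ [21, 22]. But the Potts estimator is discontinuous in $y$, and NP-hard to compute on general graphs. Fan and Guan [8] showed that a local search for it has risk $O(\sigma^2k\log N)$ for $k\ge1$ jumps. They also showed that TV denoising on a chain has worst-case risk at least $\sigma^2\sqrt{kN}$, up to logarithms. From Gaussian measurements, TV minimization on a chain needs about $\sqrt{kN}$ samples in the worst case [3]. The iteration of [23] needs only $O(k\log(eN/k))$, and comes with an $\ell_2$ error bound. Results that identify stationary points with the oracle estimate are known for coordinate sparsity [5, 12].

Our penalty combines known ideas. It uses the linear relaxation of labeling problems of [10], whose tightness on stable instances with finitely many labels is studied in [11]. To this it adds a variance term, as in the quadratic envelope [4] and in $Q$-aggregation [6]. On a chain, it is the quadratic envelope of a weighted count of segments.

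### Outline

Section 2 defines the penalty and proves the denoising guarantees. Section 3 gives the lower bounds. Section 4 treats inverse problems, and Section 5 concludes.

## 2. A FUSED PENALTY THAT RETURNS THE ORACLE ESTIMATE

Fix a connected simple graph on $V=\{1,\dots,N\}$, with $N\ge4$ and maximum degree $d$. The vertices are numbered in the order in which a depth-first search meets them. The *chain*, with edges $\{i-1,i\}$, is the setting of [1].

A *jump* of $x$ is an edge $\{u,v\}$ with $x_u\ne x_v$, and $k(x)$ is the number of jumps. The *pieces* of $x$ are the connected components left when its jumps are deleted. The oracle estimate $x^\circ$ is the least squares fit in the space $\mathcal V(\theta)$ spanned by the indicators of the non-zero pieces of $\theta$.

For a piece $P$ of $\theta$ with level $\theta_P$, let $\Delta_P$ be the smallest of the sizes of the jumps bordering $P$ and, if $\theta_P\neq0$, of $|\theta_P|$. If $\theta=0$ we set $\Delta_V=\infty$.

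For $A\subset V$, let $\operatorname{cut}(A)$ be the number of edges leaving $A$. Put

$$\operatorname{per}(A)=\operatorname{cut}(A)+1_A(1)+1_A(N),\qquad \omega(c)=\begin{cases}1,&c=0,\\2,&c\ne0.\end{cases}$$

On the chain, every interval has $\operatorname{per}=2$.

**Definition 1.** A *cover* of $x\in\mathbb R^N$ is a finite list of blocks $(p_j,A_j,c_j)$, with $p_j>0$, $\emptyset\ne A_j\subset V$ and $c_j\in\mathbb R$, such that

$$\sum_jp_j1_{A_j}=\mathbf 1,\qquad\sum_jp_jc_j1_{A_j}=x.$$

Its *length*, and its *spread* about $z\in\mathbb R^N$, are

$$B=\sum_jp_j\,\omega(c_j)\operatorname{per}(A_j),\qquad \mathcal E(z)=\sum_jp_j\sum_{v\in A_j}(c_j-z_v)^2 .$$

The proposed penalty is

$$\psi(x)=\min\Big\{\frac\alpha2\mathcal E(x)+\gamma B\ :\ \text{covers of }x\text{ with }B\le K\Big\},\qquad\gamma=\frac{16\sigma^2\log N}{\alpha}. \tag{3}$$

The budget $K\in[4,\infty]$ is only needed in Section 4.

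To get a feel for (3), take a pulse of height $t$ on $n$ samples. It can be represented by a block of height $t/p$ and weight $p$, at a cost of $\frac\alpha2nt^2(1/p-1)$ plus a multiple of $\gamma p$. Minimizing over $p\in(0,1]$ gives the minimax concave penalty [24] of $t\sqrt n$. Thus the threshold adapts to the size of each piece. The weight $\omega$ favors the value zero.

**Theorem 1.** Let $\sigma>0$, $0<\alpha\le1/2$ and $K=\infty$. Then $\psi$ is $\alpha$-weakly convex, and the solution $\hat x$ of (1) with $R=\psi$ has the following properties.

(i) On the chain, let $\theta$ have $s$ pieces and let $0<\eta<1$. If every piece satisfies

$$\Delta_P\ge\frac{128\,\sigma}{\alpha}\sqrt{\log\frac{4s}\eta+\frac{\log N}{|P|}}, \tag{4}$$

then $\hat x=x^\circ$ with probability at least $1-\eta-1/N$.

(ii) On any connected graph, if every piece satisfies

$$\Delta_P\ge\frac{128\,\sigma}{\alpha}\sqrt{d\log N}, \tag{5}$$

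then $\hat x=x^\circ$ with probability at least $1-1/N$.

(iii) On any connected graph and for any $\theta$, with probability at least $1-1/N$,

$$\|\hat x-\theta\|^2\le\min_z\ \|z-\theta\|^2+12\gamma\,(k(z)+1). \tag{6}$$

Part (i) allows jumps of size $O(\sigma/\alpha)$, however large $N$ is, when there are boundedly many segments and each is longer than $\log N$. Part (ii) puts no restriction on the sizes or shapes of the pieces. For fixed $\alpha$, the remainder in (6) has the order obtained in [8].

### 2.1. Preliminaries

We state the lemmas for $y=H\theta+\xi$, so that they can be reused in Section 4. The cost is then

$$F(x)=\tfrac12\|y-Hx\|^2+\psi(x),$$

and $x^\circ$ minimizes $\|y-Hx\|$ over $\mathcal V(\theta)$. Let $J(a)=\#\{i\ge2:a_i\ne a_{i-1}\}$. We assume that, for some $\kappa\in[\alpha,1]$ and some integer $S\ge4$,

$$\kappa\|a\|^2\le\|Ha\|^2\le\|a\|^2\qquad\text{whenever }J(a)\le S. \tag{7}$$

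For $H=I$ this holds with $\kappa=1$ and every $S$.

We write $r(U)=\sum_{v\in U}r_v$ for a vector $r$. We put $\tau=\sigma\sqrt{8\log N}$, so that $\gamma=2\tau^2/\alpha$. We use the bound $\mathbb P(|G|>t)\le e^{-t^2/2}$ for a standard Gaussian $G$.

Any cover of $x$ satisfies

$$\mathcal E(z)=\mathcal E(x)+\|x-z\|^2. \tag{8}$$

The pieces of $x$, each with weight one, form a cover with $\mathcal E(x)=0$. Denote its length by $b(x)$. Then

$$2k(x)+2\le b(x)\le4k(x)+4,\qquad \psi(x)\le\gamma\, b(x)\ \text{ if }b(x)\le K. \tag{9}$$

**Lemma 1.** The minimum in (3) is attained, and $\Gamma=\psi+\frac\alpha2\|\cdot\|^2$ is finite and convex.

*Proof.* By (8), $\Gamma(x)$ is the infimum of $\frac\alpha2\mathcal E(0)+\gamma B$. Two covers can be mixed, by multiplying their weights by $t$ and $1-t$ and joining the lists. The quantities $x$, $\mathcal E(0)$ and $B$ are linear under mixing, so $\Gamma$ is convex.

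The cover $(1,V,0)$ has length $2<K$. Mixing it with a cover of $x/t$, for small $t$, shows that $\Gamma$ is finite.

Blocks with the same set and non-zero values can be merged into one block that carries their weighted mean. This increases neither $\mathcal E(0)$ nor $B$. So for each $A$ it suffices to use one zero block, and one block $(p_A,A,m_A/p_A)$ charged with $\omega=2$. The constraints and $B$ are linear in the weights and the $m_A$. Also, $\mathcal E(0)=\sum_A|A|m_A^2/p_A$, with $0/0=0$, is lower semi-continuous with compact sublevel sets. Hence the infimum is attained. □

We define $\partial F(x)=H^T(Hx-y)-\alpha x+\partial\Gamma(x)$, and call $x$ *stationary* if $0\in\partial F(x)$. Every local minimizer is stationary.

**Lemma 2.** Let $g\in\partial F(x)$, $b(z)\le K$ and $e=x-z$. An optimal cover of $x$ satisfies

$$\langle g,e\rangle\ge\|He\|^2-\alpha\|e\|^2+\frac\alpha2\mathcal E(z)+\gamma B-\gamma b(z)-\langle H^T(y-Hz),e\rangle. \tag{10}$$

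*Proof.* By convexity of $\Gamma$,

$$\psi(z)\ge\psi(x)-\langle g+H^T(y-Hx),e\rangle-\tfrac\alpha2\|e\|^2 .$$

Substitute $\psi(z)\le\gamma b(z)$, $\psi(x)=\gamma B+\frac\alpha2(\mathcal E(z)-\|e\|^2)$ and $y-Hx=y-Hz-He$. □

The next lemma uses the depth-first ordering as in [16].

**Lemma 3.** We have $J(z)\le2k(z)$ for all $z$. Moreover, for any cover of $x$ and any $z$, there is a random vector $Z$ with

$$\mathbb EZ=x-z,\qquad\mathbb E\|Z\|^2=\mathcal E(z),\qquad\mathbb EJ(Z)+1\le B+b(z).$$

*Proof.* The depth-first walk passes through $1,\dots,N$ in this order and uses each edge at most twice. This gives the first claim.

Let $\mu_v=\sum_{j:v\in A_j}p_j\delta_{c_j}$, a probability distribution with mean $x_v$. The same walk gives

$$\sum_{i\ge2}\|\mu_i-\mu_{i-1}\|_1\le2\sum_{\text{edges }\{u,v\}}\|\mu_u-\mu_v\|_1\le2\sum_jp_j\operatorname{cut}(A_j)\le2B .$$

Let $X_1,\dots,X_N$ be a Markov chain with marginals $\mu_i$, in which consecutive terms are maximally coupled. Then $\mathbb P(X_i\ne X_{i-1})=\frac12\|\mu_i-\mu_{i-1}\|_1$, so $\mathbb EJ(X)\le B$. Take $Z=X-z$ and use (9). □

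The main step is to show that no cover can gain much by following the residual noise.

**Lemma 4.** Let $\sigma>0$ and $S\ge4k(\theta)+4$, and set $r=H^T(y-Hx^\circ)$. Under the hypothesis of Theorem 1(i) or 1(ii), and with the probability stated there, $b(x^\circ)=b(\theta)$ and every cover of every $x$ satisfies

$$\frac{3\alpha}8\mathcal E(x^\circ)+\gamma B-\langle r,x-x^\circ\rangle\ge\gamma\, b(\theta). \tag{11}$$

*Proof.* Pieces and jumps refer to $\theta$ throughout. The residual $y-Hx^\circ$ is an orthogonal projection of $\xi$. So if $J(a)\le S$, then $\langle r,a\rangle$ is centered Gaussian with variance at most $\sigma^2\|a\|^2$. Also, $r(P)=0$ for each non-zero piece $P$.

Condition (7) applies on $\mathcal V(\theta)$. Hence $x^\circ_P-\theta_P$ is centered Gaussian with variance at most $\sigma^2/(\kappa|P|)$. Outside an event of probability $N^{-3}$, we therefore have

$$|x^\circ_P-\theta_P|\le\frac{\tau}{\alpha\sqrt{|P|}}\qquad\text{for all }P. \tag{12}$$

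This is less than a quarter of the right side of (4), and of (5). Thus $x^\circ$ has the same jumps and zeros as $\theta$, and $b(x^\circ)=b(\theta)$.

We will choose numbers $w_v$ with $\sum_vw_v=b(\theta)$ such that, for all $A$ and $c$,

$$Q(A,c):=\gamma\,\omega(c)\operatorname{per}(A)+\sum_{v\in A}\Big(\frac{3\alpha}8t_v^2-r_vt_v-\gamma w_v\Big)\ge0, \tag{13}$$

where $t_v=c-x^\circ_v$. Then (11) is just the inequality $\sum_jp_jQ(A_j,c_j)\ge0$. We will repeatedly use

$$\frac\alpha4t^2|U|-t\,r(U)\ge-\frac{r(U)^2}{\alpha|U|}. \tag{14}$$

*The chain.* Consider the following bounds, for all pieces $P$ and all intervals $U\subset P$.

(a) $r(U)^2\le\tau^2|U|(1-|U|/|P|)$ if $\theta_P\ne0$, and $r(U)^2\le\tau^2|U|$ if $\theta_P=0$.

(b) $|r(U)|\le\alpha\Delta_P|U|/16$ if $U$ contains an endpoint of $P$.

When $\theta_P\ne0$, we have $r(U)=\langle r,1_U-\frac{|U|}{|P|}1_P\rangle$. So (a) fails with probability at most $N^2\cdot N^{-4}$. By (4), (b) fails for a given $U$ with probability at most $(\eta/4s)^{|U|}$. There are at most $2s$ such intervals of each length, so (b) fails with probability at most $\eta$. From now on assume (a), (b) and (12).

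Take $w_v=2\omega(\theta_P)/|P|$ for $v\in P$. Since $Q$ is additive over the maximal intervals of $A$, we may take $A$ to be an interval. Then $Q=2\gamma\omega(c)+\sum_PQ_P$, where $P$ runs over the pieces that meet $A$. With $U=A\cap P$, $t=c-x^\circ_P$ and $f=|U|/|P|$,

$$Q_P=\frac{3\alpha}8t^2|U|-t\,r(U)-2\gamma\,\omega(\theta_P)f .$$

Call $P$ *near* if $|t|<\Delta_P/4$, and *far* otherwise. Adjacent pieces $P,P'$ satisfy $|x^\circ_P-x^\circ_{P'}|\ge(\Delta_P+\Delta_{P'})/4$, so they cannot both be near.

A near piece has $Q_P\ge-2\gamma\omega(c)$. To see this, use (14) and (a) in three cases.

- If $\theta_P\ne0$, then $c\ne0$ and $Q_P\ge-\gamma(1-f)-4\gamma f\ge-4\gamma$.
- If $\theta_P=0$ and $c\ne0$, then $Q_P\ge-3\gamma$.
- If $\theta_P=0=c$, then $t=0$ and $Q_P\ge-2\gamma$.

Next, (4) gives $\alpha\Delta_P^2|P|\ge1024\gamma$. A far piece thus has $\frac\alpha8t^2|U|\ge8\gamma f$, and

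$$Q_P\ge\frac\alpha4t^2|U|-t\,r(U)+4\gamma f .$$

If $U$ contains no endpoint of $P$, then $A=U$. In that case (14) and (a) give $Q_P\ge-\gamma$, and $Q\ge0$ follows. Otherwise (b) gives $Q_P\ge4\gamma f$. This is non-negative, and equals $4\gamma$ when $P\subset A$.

Suppose $A$ meets $n$ near pieces. Between any two of them lies a far piece contained in $A$. Therefore

$$Q\ge2\gamma\omega(c)(1-n)+4\gamma(n-1)_+\ge0 .$$

*General graphs.* For a non-empty subset $U$ of a piece $P$, let $i(U)$ be the number of edges between $U$ and $P\setminus U$. We first show that, with high probability,

$$r(U)^2\le2\tau^2|U|\max(1,i(U))\qquad\text{for all such }U. \tag{15}$$

Write $k=k(\theta)$. If $i(U)=j\le k$, then $J(1_U)\le2\operatorname{cut}(U)\le4k\le S$. So $r(U)$ has variance at most $\sigma^2|U|$. For $j=0$ we have $U=P$, which gives at most $N$ sets. For $j\ge1$, the $j$ edges determine $U$ up to complementation in $P$, which gives at most $N^{2j}$ sets. The total failure probability for these sets is at most $N^{-3}+\sum_{j\ge1}N^{-2j}$.

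If $i(U)>k$, then $U$ is a disjoint union of at most $\operatorname{cut}(U)+1\le2i(U)$ intervals of $\{1,\dots,N\}$. Outside an event of probability $N^{-2}$, every interval $I$ has $r(I)^2\le\tau^2|I|$. Then (15) follows by Cauchy–Schwarz. Together with that of (12), the failure probabilities add up to less than $1/N$.

Let $\beta_v$ be the number of jumps at $v$, plus one if $v\in\{1,N\}$. Take $w_v=\omega(\theta_v)\beta_v$. If $\nu$ jumps have both endpoints in $A$, then

$$\operatorname{per}(A)=\sum_Pi(A\cap P)+\sum_{v\in A}\beta_v-2\nu .$$

Apply (14) and (15) to each non-empty $U=A\cap P$. The loss is at most $\gamma\max(1,i(U))$.

- If $i(U)\ge1$, the loss is covered by the term $\gamma\omega(c)i(U)$ of $Q$.
- If $U=P$, then $t\,r(U)=0$ unless $\theta_P=0\ne c$. In that case the loss is covered by $\gamma\sum_{v\in P}(\omega(c)-\omega(\theta_v))\beta_v=\gamma\operatorname{per}(P)\ge\gamma$.

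We are left with

$$Q\ge\sum_{v\in A}\Big(\frac\alpha8t_v^2-\gamma\big(\omega(\theta_v)-\omega(c)\big)_+\beta_v\Big)-2\gamma\,\omega(c)\,\nu .$$

Let $\Delta$ be the right side of (5), and call $v$ far if $|t_v|\ge\Delta/4$. By (12), each of the $\nu$ jumps has a far endpoint. If $\omega(\theta_v)>\omega(c)$, then $c=0\neq\theta_v$, so $v$ is far as well. Charge the negative terms to these far vertices. Each is charged at most $4\gamma d$ if $c\ne0$, and at most $\gamma(d+1)+2\gamma d\le4\gamma d$ if $c=0$. Each contributes $\frac\alpha8t_v^2\ge\alpha\Delta^2/128=8\gamma d$. Hence $Q\ge0$. □

### 2.2. Proof of Theorem 1

Weak convexity is Lemma 1. On the event of Lemma 4, take $z=x^\circ$ in (10) and use (11). For all $x$ and all $g\in\partial F(x)$, this gives

$$\langle g,e\rangle\ge\|He\|^2-\alpha\|e\|^2+\frac\alpha8\mathcal E(x^\circ),\qquad e=x-x^\circ. \tag{16}$$

With $H=I$, $x=\hat x$ and $g=0$, we get $e=0$. This proves (i) and (ii).

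For (iii), note that with probability at least $1-1/N$, every interval $I$ has $|(H^T\xi)(I)|\le\tau\sqrt{|I|}$. By Cauchy–Schwarz, $\langle H^T\xi,a\rangle\le\tau\sqrt{J(a)+1}\,\|a\|$ for all $a$. Let $e=\hat x-z$, and apply this to the vector $Z$ that Lemma 3 gives for an optimal cover of $\hat x$. Averaging over $Z$, we obtain

$$\langle H^T\xi,e\rangle\le\tau\sqrt{(B+b(z))\,\mathcal E(z)}\le\frac\alpha4\mathcal E(z)+\frac\gamma2\big(B+b(z)\big).$$

Insert this into (10) with $g=0$, along with the identity

$$2\langle H(\theta-z),He\rangle=\|H(z-\theta)\|^2+\|He\|^2-\|H(\hat x-\theta)\|^2 .$$

The result is

$$\|H(\hat x-\theta)\|^2+\Big[\|He\|^2-2\alpha\|e\|^2+\frac\alpha2\mathcal E(z)\Big]\le\|H(z-\theta)\|^2+3\gamma\, b(z). \tag{17}$$

For $H=I$ and $\alpha\le1/2$, the bracket is non-negative. Now (9) gives (6). □

### 2.3. Computing the Estimate

Although (3) involves all subsets of $V$, the denoising problem is tractable.

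**Proposition 1.** Let $H=I$, $0<\alpha\le1/2$ and $K\in[4,\infty]$. On the chain, $\hat x$ is given by a second-order cone program of size $O(N^2)$. On any graph, for $0<\varepsilon<1$, a point within $\varepsilon\|y\|$ of $\hat x$ is given by a convex quadratic program of size polynomial in $N$, $1/\alpha$ and $1/\varepsilon$.

*Proof.* By (8), the problem is to minimize

$$\frac{1-\alpha}2\|y-x\|^2+\frac\alpha2\mathcal E(y)+\gamma B \tag{18}$$

over all $x$ and their covers with $B\le K$. On the chain, splitting a block into its maximal intervals changes nothing. So the variables in the proof of Lemma 1 are only needed for intervals.

On a general graph, restrict the values $c_j$ to a finite set, and use the masses $\mu_v(c)$ of Lemma 3 as variables. The least length of a cover with these masses is

$$\sum_c\omega(c)\Big(\mu_1(c)+\mu_N(c)+\sum_{\text{edges }\{u,v\}}|\mu_u(c)-\mu_v(c)|\Big).$$

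It is attained by the level sets of the functions $v\mapsto\mu_v(c)$. So (18) becomes a convex quadratic program.

It remains to choose the finite set. As $\psi$ is smallest at $0$, we have $\|y-\hat x\|\le\|y\|$. In an optimal cover, the derivative of (18) in each non-zero $c_j$ vanishes. Hence $c_j$ is the average of $y+(\alpha^{-1}-1)(y-\hat x)$ over $A_j$, and $|c_j|\le\|y\|/\alpha$.

Round these values to the grid $h\mathbb Z$. This does not increase $B$. Since the first-order terms vanish, it increases (18) by at most $Nh^2/8$. By strong convexity, the solution on the grid is within $h\sqrt N$ of $\hat x$. Take $h=\varepsilon\|y\|/\sqrt N$, which leaves $O(\sqrt N/(\alpha\varepsilon))$ values. □

On the event of Lemma 4 more is true. Applying (11) to the cover of $z$ by its pieces shows that $\hat x$ is also the unique minimizer of the Potts-type cost $\frac12\|y-z\|^2+\gamma b(z)$. On the chain, dynamic programming then finds $\hat x$ exactly in $O(N^2)$ operations.

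## 3. THE CONDITION ON THE JUMPS

We now show that the conditions of Theorem 1, including the factor $1/\alpha$, are forced by convexity. The penalty below may depend on all parameters of the signal class.

**Theorem 2.** There are absolute constants $c_0,s_0>0$ with the following property. Let $\sigma,\Delta>0$ and $0\le\alpha<1$. Let $\hat x$ solve (1) for a proper, lower semi-continuous, $\alpha$-weakly convex $R$.

(i) On the chain, let $s\ge s_0$, $L\le\sqrt N$ and $s(L+1)\le N$. Suppose $\mathbb P(\hat x=x^\circ)\ge3/4$ for every $\theta$ with at most $s$ pieces, all having $|P|\ge L$ and $\Delta_P\ge\Delta$. Then

$$\alpha\Delta\ge c_0\,\sigma\sqrt{\log s+(\log N)/L}.$$

(ii) On any connected graph with $N\ge s_0$, suppose $\mathbb P(\hat x=x^\circ)\ge3/4$ for every $\theta$ whose pieces all have $\Delta_P\ge\Delta$. Then $\alpha\Delta\ge c_0\,\sigma\sqrt{\log N}$.

Theorems 1(i) and 2(i) together give (2). Theorems 1(ii) and 2(ii) match for bounded $d$.

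### 3.1. Proof of Theorem 2

Write $\hat x=T(y)$. Let $u_1,\dots,u_n$ be orthonormal, and suppose the class contains $\theta^0$ and $\theta^j=\theta^0+\rho u_j$, $j=1,\dots,n$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal V(\theta^j)$. Suppose that $\Pi_j\ne\Pi_0$ and $\langle\Pi_0u_j,u_j\rangle\le1/2$ for $j\ge1$. We claim that, for large $n$,

$$\alpha\rho\ge a/2-2\sigma,\qquad\text{where } a=\sigma\sqrt{(\log n)/2}. \tag{19}$$

For $0\le t\le a$, consider the uniform mixture of the laws $\mathcal N(\theta^0+tu_j,\sigma^2I)$. Its $\chi^2$ divergence from $\mathcal N(\theta^0,\sigma^2I)$ is $(e^{t^2/\sigma^2}-1)/n\le n^{-1/2}$. So for large $n$ there is a $j$ such that

$$\mathbb P\big(T(y)=\Pi_0y\big)\ge0.7\qquad\text{for }y=\theta^0+tu_j+\xi. \tag{20}$$

If $\rho\le a$, take $t=\rho$. Then $\Pi_0y=T(y)=\Pi_jy$ with positive probability, which is impossible since $\Pi_j\neq\Pi_0$. Hence $\rho>a$.

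Now take $t=a$, and put $y'=\theta^j+\xi$ with the same $\xi$. We have $T(y')=\Pi_jy'$ with probability at least $0.75$. We have $|\langle(\Pi_j-\Pi_0)\xi,u_j\rangle|\le2\sigma$ with probability at least $0.95$. These two events intersect the event in (20). At a common point, the Lipschitz property of $T$ gives

$$\rho-a/2-2\sigma\le\langle T(y')-T(y),u_j\rangle\le\frac{\rho-a}{1-\alpha}.$$

Rearranging yields (19).

For (ii), take $\theta^0=0$ and $\rho=\Delta$, and let the $u_j$ be the $N$ coordinate vectors.

For (i), we apply (19) twice. First take $\theta^0=0$ and $\rho=\Delta\sqrt L$. Let $u_j$ be the normalized indicator of $\{jL+1,\dots,(j+1)L\}$, for $1\le j\le\lfloor N/L\rfloor-2$. Here $n\ge\sqrt N-3$, so $\alpha\Delta\gtrsim\sigma\sqrt{(\log N)/L}$.

Next let $\theta^0$ alternate between $0$ and $\Delta$ on $s$ pieces of length at least $L+1$. Obtain $\theta^j$ by moving the $j$-th jump one sample to the right. Then $\rho=\Delta$, $n=s-1$, and $u_j$ is a signed coordinate vector with $\langle\Pi_0u_j,u_j\rangle\le1/(L+1)$. So $\alpha\Delta\gtrsim\sigma\sqrt{\log s}$. The two bounds together give (i). □

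### 3.2. Smooth Corrections of Total Variation

The penalties of [1, 17, 19], and the non-separable penalty of [18], have the form

$$R(x)=\lambda\|Dx\|_1-\Omega(Dx)+\sum_i\phi(x_i). \tag{21}$$

Here $\Omega$ is differentiable with $\nabla\Omega(0)=0$, and we take the real-valued function $\phi$ to be differentiable away from $0$, as in the examples of those papers. Such penalties stay far from the optimal threshold.

**Proposition 2.** On the chain, let $R$ be as in (21), with $\Phi=R+\frac12\|\cdot\|^2$ convex. Let $\sigma,\Delta>0$. Suppose $x^\circ$ minimizes (1) with probability at least $3/4$, both for $\theta=\Delta\mathbf 1$ and for $\theta'=\Delta\mathbf 1+\Delta1_{\{N\}}$. Then $\Delta\ge\sigma\sqrt N/80-5\sigma$ for large $N$.

*Proof.* Under $\theta$, we have $x^\circ=a\mathbf 1$, where $a$ is the mean of $y$. The bound $|a-\Delta|\le2\sigma/\sqrt N$ has probability at least $0.95$. The bound $|\sum_{i>N/2}(y_i-a)|\ge\sigma\sqrt N/4$ has probability at least $0.6$. So we can fix a $y$ for which both hold, $a\ne0$, and $a\mathbf 1$ is a minimizer.

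Differentiating along $\mathbf 1$ gives $\phi'(a)=0$. The derivative of $\Phi$ at $a\mathbf 1$ in a direction $z$ is therefore $\langle a\mathbf 1,z\rangle+\lambda\|Dz\|_1$. By optimality it is at least $\langle y,z\rangle$. Taking $z=\pm1_{\{i>N/2\}}$ gives $\lambda\ge\sigma\sqrt N/4$.

Under $\theta'$, call the oracle estimate $x'$. We have $\|x'-\theta'\|\le3\sigma$ with probability at least $0.98$. We have $\delta:=\|Dx'\|_1\ge\Delta+\sigma/4$ with probability at least $0.4$. Fix data $y'$ for which both hold and $x'$ is a minimizer, so that $y'\in\partial\Phi(x')$.

Put $z=x'-a\mathbf 1\in\mathcal V(\theta')$. By convexity,

$$\langle a\mathbf 1,z\rangle+\lambda\delta\le\Phi(x')-\Phi(a\mathbf 1)\le\langle y',z\rangle=\langle x',z\rangle .$$

Thus $\lambda\delta\le\|z\|^2\le(\Delta+5\sigma)^2\le20\,\delta\,(\Delta+5\sigma)$, and the claim follows. □

## 4. EXTENSION TO INVERSE PROBLEMS

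Let now $y=H\theta+\xi$, where $H$ may have far fewer rows than columns. The cost $F$ need not be convex. With a finite budget $K$, however, every stationary point is accurate.

**Theorem 3.** Let $H$ satisfy (7). Let $0<\alpha\le\kappa/8$ and $4\le K\le\alpha S/300$. Then $F$ has a minimizer, and the following hold.

(i) For any $\theta$ and $\sigma\ge0$, with probability at least $1-1/N$, every stationary point $\hat x$ and every $z$ with $4k(z)+4\le K$ satisfy

$$\|H(\hat x-\theta)\|^2+\frac\kappa4\|\hat x-z\|^2\le\|H(z-\theta)\|^2+12\gamma\,(k(z)+1).$$

(ii) Let $\sigma>0$ and $4k(\theta)+4\le K$. Under the hypothesis of Theorem 1(i) or 1(ii), and with the probability stated there, $x^\circ$ is the only stationary point of $F$. On the same event, with $\Lambda=\|H\|^2$, the iteration

$$x^+=\operatorname*{argmin}_z\ \Lambda\Big\|z-x-\frac{H^T(y-Hx)}{2\Lambda}\Big\|^2+\psi(z) \tag{22}$$

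converges linearly to $x^\circ$ from every starting point.

Each step of (22) is a denoising problem of the kind treated in Proposition 1. The budget can be chosen from $\kappa$ and $S$ alone. Unlike the $\ell_1$ side constraint in [12], it imposes no bound on the amplitude of $\theta$.

As an example, let $H$ have $m$ rows and independent $\mathcal N(0,9/(16m))$ entries. The vectors with $J(a)\le S<N$ lie in $\binom{N-1}{S}$ subspaces of dimension $S+1$. The usual bounds on Gaussian singular values and a union bound give (7) with $\kappa=1/4$, with high probability, once $m\gtrsim S\log(eN/S)$.

So $O(k\log(eN/k))$ measurements suffice for signals with at most $k$ jumps, $1\le k\le N$, on any connected graph. In the noiseless case, part (i) shows that $\theta$ is then the only stationary point, whatever the sizes of its jumps.

### 4.1. Preliminaries

A stationary point may have many jumps, so (7) does not apply to it directly. We transfer (7) by Maurey's sampling argument, in the spirit of [15].

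**Lemma 5.** Under the hypotheses of Theorem 3, take a cover of $x$ with $B\le K$, and let $b(z)\le K$. Then $e=x-z$ satisfies

$$\|He\|^2\ge\frac\kappa2\|e\|^2-\frac\alpha8\mathcal E(z). \tag{23}$$

*Proof.* Given any $a$, split $\{1,\dots,N\}$ into at most $1+J(a)/(S-1)$ intervals, each containing at most $S-1$ constant runs of $a$. The restriction of $a$ to each interval, extended by zero, has $J\le S$. By (7) and Cauchy–Schwarz,

$$\|Ha\|^2\le\Big(1+\frac{J(a)}{S-1}\Big)\|a\|^2. \tag{24}$$

Write $\mathcal E=\mathcal E(z)$ and $n=\lceil128/\alpha\rceil$, so that $2nK\le S-1$. Take $Z$ from Lemma 3, and let $\pi_i=\mathbb P(Z_i\ne Z_{i-1})$. Then $\sum_i\pi_i\le2K$.

Divide $\{1,\dots,N\}$ into cells, starting a new cell at each $i$ where $\lfloor n(\pi_2+\dots+\pi_i)\rfloor$ increases. There are at most $2nK$ such breaks. On each cell, $Z$ is non-constant with probability less than $1/n$.

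Let $M$ be the operator that averages over each cell. Put $Z'=Z-MZ$ and $e'=\mathbb EZ'=e-Me$. Since $Z'$ vanishes on any cell where $Z$ is constant, Cauchy–Schwarz on each cell gives $\|e'\|^2\le\mathcal E/n$.

Let $\bar Z$ be the average of $n$ independent copies of $Z'$. Then

$$\mathbb E\|\bar Z\|^2\le\|e'\|^2+\mathcal E/n\le2\mathcal E/n,\qquad\mathbb EJ(\bar Z)\le4nK\le2(S-1).$$

By (24) and Cauchy–Schwarz, $\|He'\|\le\mathbb E\|H\bar Z\|\le\sqrt{6\mathcal E/n}$. Since $J(Me)\le S$,

$$\sqrt\kappa\,\|e\|\le\|HMe\|+\|e'\|\le\|He\|+4\sqrt{\mathcal E/n}.$$

Squaring gives $\kappa\|e\|^2\le2\|He\|^2+32\mathcal E/n$, which implies (23). □

### 4.2. Proof of Theorem 3

Apply (23) to an optimal cover of $x$, with $z=0$. By (8),

$$(\kappa/2-\alpha/8)\|x\|^2\le\|Hx\|^2+\psi(x)/4 .$$

So $F$ is coercive. Being continuous, it has a minimizer.

Inequalities (16) and (17) were derived for general $H$. They require only $b(x^\circ)\le K$ and $b(z)\le K$ respectively, and these hold by (9). By (23), the bracket in (17) is at least $\frac\kappa4\|e\|^2$. This proves (i).

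On the event of Lemma 4, (16) and (23) give

$$\langle g,x-x^\circ\rangle\ge\frac{3\kappa}8\|x-x^\circ\|^2\qquad\text{for all }x\text{ and }g\in\partial F(x). \tag{25}$$

So every stationary point, including the minimizer, equals $x^\circ$.

From (25) we also get $\|x-x^\circ\|\le8\|g\|/(3\kappa)$. By weak convexity,

$$F(x)-F(x^\circ)\le\langle g,x-x^\circ\rangle+\frac\alpha2\|x-x^\circ\|^2\le\frac4\kappa\|g\|^2 .$$

A step of (22) satisfies $F(x)-F(x^+)\ge\frac\Lambda2\|x-x^+\|^2$. It also provides the subgradient

$$g=(2\Lambda I-H^TH)(x-x^+)\in\partial F(x^+),\qquad\|g\|\le2\Lambda\|x-x^+\|.$$

Therefore

$$F(x^+)-F(x^\circ)\le\frac{32\Lambda}\kappa\big(F(x)-F(x^+)\big).$$

The gap in cost thus shrinks by a factor of at least $1+\kappa/(32\Lambda)$ per step. The step lengths, the subgradients and the distances to $x^\circ$ then decay geometrically as well. □

## 5. CONCLUSION

Both sources of bias in the fused lasso can be removed, with high probability, while the denoising cost stays strongly convex. The price is a factor $1/\alpha$ in the size of the jumps. In the regimes of Theorem 2, no $\alpha$-weakly convex penalty avoids this price. Under a restricted isometry property, the same construction returns the oracle estimate from few measurements and has no other stationary point.

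Several questions remain. The constants are not optimized, and we have not tested the method numerically. We have not determined the best dependence on the degree in (5). Finally, we have no exact finite-terminating algorithm for arbitrary data. It would be useful to know whether (2) can be attained by a penalty with a solver as fast as that of [1].
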